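\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PL}{\mathcal L}
\newcommand{\PS}{\mathcal S}
\newcommand{\PR}{\mathcal R}
\newcommand{\PW}{\mathcal W}

\title{PERFORMING WORK OPTIMALLY WITHOUT SYNCHRONY,\\
USING A PERFECT FAILURE DETECTOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $t$ asynchronous message-passing processes that have a perfect
failure detector and must perform $n$ idempotent units of work. Any number
$f<t$ of them may crash. For this model Dwork, Halpern, and Waarts obtained
$O(n+t)$ work with $O(t\sqrt t)$ messages; their better bound of
$O(t\log t)$ messages depends on synchrony. We give a deterministic
asynchronous protocol with $O(n+t)$ work, $O(t)$ messages, and $O(n+t)$
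time. More generally, for every integer $B\ge1$ we obtain at most $n+fB$
work with $O(t+n/B)$ messages, and we prove a matching lower bound on
messages when $1\le fB\le nt/2$. The same technique solves uniform
consensus and nonblocking atomic commitment in this model with $O(t)$
messages in every execution. Failure notices are not counted as messages,
messages may have polynomial length, and the protocols use fixed tables
whose existence is proved by the probabilistic method.
\end{abstract}

\noindent{\bf Key words.} fault-tolerance, work, failure detectors, message
complexity, Byzantine agreement

\section{Introduction}

When the machine running a computation crashes, another machine has to
continue from where it stopped. Suppose, for example, that a cluster must
apply a long list of updates to an external database. An update can safely
be applied twice, but this is wasteful, so the machine in charge reports its
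progress to some of the others. Those machines may crash as well, and the
reports are themselves a cost. How much communication is needed to keep the
waste small, however many machines fail?

Dwork, Halpern, and Waarts \cite{DHW} posed this question for $t$ processes
and $n$ independent, idempotent units of work. Their Protocol~$\mathcal A$
performs $O(n+t)$ work and sends $O(t\sqrt t)$ messages. It uses clocks only
to notice crashes, and so it carries over to an asynchronous system with a
failure detector. A variant of their Protocol~$\mathcal C$ sends only
$O(t\log t)$ messages. It uses exponentially long timeouts to let the best
informed process take over, and they point out that it does not run in the
asynchronous model. They ask whether messages and time can be optimized
together, whether work-optimal protocols obey a nontrivial lower bound on
messages, and what happens when messages and work are weighted differently.

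It is natural to suspect that asynchrony has a price here. A synchronous
process can learn something from a message that fails to arrive. An
asynchronous process is eventually told of each crash, but it is not told
when the crash happened, and only a message can show it that another process
has made progress. We show that the suspicion is unfounded: a linear number
of messages suffices.

Formally, the processes are numbered $0,\dots,t-1$. An execution is a
sequence of events, in each of which one process sends a message, receives a
message, performs a unit of work, receives a failure notice, or crashes. A
process is \emph{alive} until it crashes, and \emph{correct} if it never
does. The number $f<t$ of crashes is not known in advance. Correct processes
keep taking steps, and messages between them are eventually delivered, in
any order. A message whose sender crashes may be lost or may arrive
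arbitrarily late. The failure detector is \emph{perfect} \cite{CT}: the
notice ``$q$ has crashed'' is delivered only after $q$ has crashed, and
every correct process eventually receives a notice of every crash. Every
correct process must eventually \emph{finish}, that is, declare the work
complete, and no process may finish before all $n$ units have been
performed.

As in \cite{DHW}, we count units of work with multiplicity, we count
point-to-point messages, and we do not charge for waiting, local
computation, or failure notices. \emph{Effort} is work plus messages. To
measure time, and for no other purpose, we suppose that a unit of work, the
report of a crash, and the delivery of a message (unless one of its
endpoints crashes first) each take at most one time unit, and that other
steps take none.

Our main result, Theorem~\ref{thm:work}, is a deterministic protocol that,
for any chosen integer $B\ge1$, uses
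\[
\text{at most } n+fB \text{ units of work},\qquad
O(t+n/B)\text{ messages},\qquad O(n+t+fB)\text{ time}.
\]
With $B=\lceil n/t\rceil$ it performs at most $2n+t$ units of work, sends
$O(t)$ messages, and takes $O(n+t)$ time. For $n\ge t$ this time is optimal
in the worst case, since a sole survivor must do everything. With $B=1$ it
performs at most $n+f$ units, which is exactly optimal, and sends $O(n+t)$
messages. Simple lower bounds show that the tradeoff is tight
(Corollary~\ref{cor:tradeoff}). If $f\ge1$ crashes may waste $w$ units,
where $f\le w\le nt/2$, then $\Theta(t+nf/w)$ messages are necessary and
sufficient. If a message costs as much as $\mu\le n$ units of work, the
optimal total cost is $n+\Theta(f+\mu t+\sqrt{\mu nf})$.

The protocol rests on a general tool, Theorem~\ref{thm:relay}: a group of
$m$ processes can carry out any sequential program of up to $3m$ remote
calls with $O(m)$ messages in all, however many of them crash. Two ideas are
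involved. First, the process in charge records every step in a log scattered
over the group, and its successor reads this log \emph{at double speed}. The
reading is itself logged, so an interrupted recovery can be resumed, and
because of the factor of two the cost of recovering from recoveries does not
accumulate. This works while a constant fraction of the group is alive.
Second, we run alongside it a protocol that gathers the survivors into small
committees and applies the whole construction to them recursively. This one
is efficient once few processes are alive. No process needs to know which of
the two situations it is in.

The tool also applies to agreement. With a perfect failure detector, $t$
processes can agree on the vector of their inputs using $O(t)$ messages and
$O(t)$ time, for any number of crashes (Theorem~\ref{thm:agree}). Byzantine
agreement for crash faults, uniform consensus, and nonblocking atomic
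commitment follow.

These results have some limitations. The messages carry lists of processes,
so their length is polynomial in $t$ and $\log n$ (and in the length of the
inputs, for agreement), whereas those of Protocol~$\mathcal A$ are
logarithmic. The logs are laid out according to fixed tables. A random table
is good with overwhelming probability, and exhaustive search finds one, but
we have no efficient deterministic construction. The constants are very
large. Finally, the protocols are sequential, so they gain no speed from
parallelism when failures are few.

\subsection{Related Work}

The closest earlier result is Protocol~$\mathcal A$ of \cite{DHW}. We know
of no published improvement on its message bound in the asynchronous model
with failure detection. Nor do we know of a consensus protocol for that
model that sends a linear number of messages under every crash pattern.

Most later work on the problem, now called \emph{Do-All}, assumes synchrony,
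and much of it also charges for idle steps. In that setting, and in our
notation, De~Prisco, Mayer, and Yung \cite{DMY} use $O((f+1)t)$ messages,
and Galil, Mayer, and Yung \cite{GMY} use
$O(ft^\epsilon+\min\{f+1,\log t\}\,t)$. Chlebus et al.\ \cite{CGKS} achieve
effort $O(n+t^{1.77})$, and Georgiou, Kowalski, and Shvartsman \cite{GKS}
achieve $O(n+t^{1+\epsilon})$. Fischer and Gelles \cite{FG} have recently
obtained nearly optimal round complexity when at most a constant fraction of
the processes crash.

For synchronous agreement, a linear number of messages was achieved in
\cite{GMY}, with $O(t^{1+\epsilon})$ rounds. Chlebus, Kowalski, and Olkowski
\cite{CKO} obtain linear time and communication together, for consensus with
$O(t/\log t)$ crashes and for agreement on the set of live processes with
$O(t/\log^2t)$ crashes. Synchronous bounds do not transfer to our model.
Efficient synchronous protocols draw information from silence (see Goren and
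Moses \cite{GM}), which a failure detector does not provide. Charron-Bost,
Guerraoui, and Schiper \cite{CGS} showed that the two models differ both in
what they can solve and in the time needed for uniform consensus.

We borrow several ideas. Treating the detection of failures as work, to be
done recursively, comes from Protocol~$\mathcal C$ of \cite{DHW}.
Alternating work with agreement on the list of survivors comes from their
Protocol~$\mathcal D$ and from \cite{DMY}. Giving each process its own fixed
random sequence is familiar from Anderson and Woll \cite{AW}. The vote of
Section~\ref{sec:any} is the standard way of obtaining consensus from a
sequence of objects that crash detectably; see Jayanti, Chandra, and Toueg
\cite{JCT}.

\section{A Protocol for Groups with Many Survivors}\label{sec:many}

In all our protocols, as in Protocol~$\mathcal A$, process $j$ becomes
\emph{active} when it has been notified that all lower-numbered processes
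have crashed. Thus processes become active in increasing order, each after
the previous one has crashed.

Only an active process initiates communication, and it does so by making
\emph{calls}, one at a time. To call $q$, it sends $q$ a uniquely tagged
request and waits until it has either the reply or a notice that $q$ has
crashed. The call is \emph{answered} in the first case and \emph{unanswered}
in the second. Every process handles requests one at a time, in order of
arrival, and a process may call itself. A call costs at most two messages.
If a call is answered, the callee was alive when it began and has handled
the request. If it is unanswered, the callee has crashed. If the caller
crashes during a call, the request may be handled much later or never.

A \emph{job} is a deterministic program that makes calls. Each nonfinal
state determines the next call, and the outcome of that call determines the
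next state. The initial state is not final. The \emph{length} of a job is
the largest number of calls it can make before reaching a final state.

After a crash, a job may be resumed from an old state, so some of its calls
may be repeated with different outcomes. A \emph{trace} of a job $J$ in an
execution is a sequence of completed calls made on behalf of $J$, in
chronological order but not necessarily consecutive or by the same process,
that forms a run of $J$ from its initial state. We say that $J$ is executed
\emph{faithfully} if every call made on its behalf is the next call of some
trace that already exists, and every value returned is a final state reached
by some trace.

An \emph{instance} of a protocol has a name, a \emph{group} $G$ of $m$
processes, and a job $J$ of length at most $3m$. Within an instance we
renumber the members of $G$ as $1,\dots,m$, preserving their order. The
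instance is executed by its \emph{runners}. These are members of $G$ that
start it while active, each at most once. Not every member need be a runner,
and a runner may pause between calls or abandon the instance for good. The
requests that an instance makes for its own bookkeeping carry its name, and
data stored under different names are kept apart. A process answers such
requests whether or not it has heard of the instance before.

Fix the constants
\[
\delta=1/64,\qquad h=1792,\qquad a=132h,\qquad b=22a+2 .
\]
A call of an instance is \emph{early} if at least $\delta m$ members of its
group are alive when the call begins, and \emph{late} otherwise. In this
section we give a protocol, $\PL$, that makes $O(m)$ early calls. Here and
later, counting arguments are applied to an arbitrary finite prefix of the
execution.

\subsection{Description of the Algorithm}

Each member $i$ has a \emph{log}, a sequence of \emph{pages}
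$P(i,1),P(i,2),\dots$. A page is a nonempty set of at most $h$ members of
$G$. The table of pages depends only on $m$ and is known to everyone; it is
chosen in Lemma~\ref{lem:table}.

The state of a runner is either a state of $J$ or a \emph{search state}
$(k,x,\sigma)$. The latter means that the runner is searching log $k$, that
it will read page $x$ next, and that $\sigma$ is the latest state of runner
$k$ found so far. Runner $i$ starts in state $s(i,0)$, where $s(1,0)$ is the
initial state of $J$ and
\[
s(k+1,0)=(k,\,1,\,s(k,0)).
\]
So runner $i$ begins by searching log $i-1$. If it finds nothing there, it
goes on to log $i-2$, and so on.

A runner proceeds by \emph{entries}. An entry consists of one \emph{action},
which is a call of $J$ or the reading of a page, followed by the writing of
the new state on the next page of the runner's own log. An entry thus takes
at most $2h$ calls. The code is in Figure~\ref{fig:L}. Note that a hit
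advances the search by two pages. A miss ends the search, and the runner
\emph{adopts} the state $\sigma$, which may itself be in the middle of the
search of an earlier log.

\begin{figure}[htb]
\begin{tabbing}
XXX\=XX\=XX\=XX\=\kill
1.\>$s:=s(i,0)$;\\
2.\>{\bf for} $r=1,2,\dots$ {\bf do}\quad\{entry $(i,r)$\}\\
3.\>\>{\bf if} $s$ is a state of $J$ {\bf then} make the next call of $J$
      and update $s$;\\
4.\>\>{\bf else} let $s=(k,x,\sigma)$, and ask each member of $P(k,x)$ for
      record $(k,x)$;\\
5.\>\>\>{\bf if} someone supplies the record, say $\rho$, {\bf then}
      $s:=(k,x+2,\rho)$;\quad\{a \emph{hit}\}\\
6.\>\>\>{\bf else if} nobody answers {\bf then}
      $s:=(k,x+1,\sigma)$;\quad\{a \emph{gap}\}\\
7.\>\>\>{\bf else} $s:=\sigma$;\quad\{a \emph{miss}\}\\
8.\>\>ask each member of $P(i,r)$ to store $s(i,r):=s$ as record $(i,r)$;\\
9.\>\>{\bf if} $s$ is a final state of $J$ {\bf then return} $s$
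\end{tabbing}
\caption{Protocol $\PL$; code for runner $i$.}\label{fig:L}
\end{figure}

\subsection{Analysis and Proof of Correctness}

We first choose the table. The adversary can destroy a long initial segment
of any one log. What we need is a single bound on the damage to all the logs
together.

\begin{lemma}\label{lem:table}
For every $m$ there is a table with the following property. Let
$A\subseteq\{1,\dots,m\}$ with $|A|\ge\delta m$, and let $y_1,\dots,y_m$ be
nonnegative integers with sum $Y$. Then at most $m+Y/10$ pairs $(i,x)$ with
$x\le y_i$ satisfy $P(i,x)\cap A=\emptyset$.
\end{lemma}

\begin{proof}
Call a page \emph{void} if it is disjoint from $A$. We first obtain the
stronger bound $m+Y/20$ for the case in which all $y_i\le20m$. Form each
page $P(i,x)$ with $x\le20m$ from $h$ independent uniform samples. For fixed
$A$ the pages are void independently, each with probability at most
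$(1-\delta)^h\le e^{-28}<2^{-40}$. For fixed $A$ and $y_1,\dots,y_m$, the
$Y$ pages in question have $2^Y$ subsets. So the probability that more than
$m+Y/20$ of them are void is at most
\[
2^Y\cdot2^{-40(m+Y/20)}=2^{-40m}\,2^{-Y}.
\]
The sum of $2^{-Y}$ over all $(y_1,\dots,y_m)$ is at most $2^m$, and there
are at most $2^m$ sets $A$. Hence the stronger bound holds for all choices
at once, except with probability at most $2^{-38m}$.

Take such a finite table, and extend it by $P(i,x+20m)=P(i,x)$. Applying the
stronger bound to a single log shows that a full period of $20m$ pages
contains at most $2m$ void pages, a tenth of its length. For general $y_i$,
use this for the full periods and the stronger bound for the remainders.
\end{proof}

Only a finite condition on a finite table has to be checked. Each process
can therefore compute the same table, say the lexicographically first good
one.

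Next we describe which entries contribute to a given state. A \emph{search
of log $k$} is a sequence of reads, possibly by different runners, that
starts from $s(k+1,0)$ and follows lines 4--7. It is \emph{complete} if it
ends with a miss. In that case it adopts $s(k,r')$, where $r'$ is the page
of its last hit, or $r'=0$ if there was none. For the analysis, we regard
the third component of a search state as labeled with this pair $(k,r')$.

The \emph{pedigree} $H(i,r)$ of $s(i,r)$ is a set of entries, defined as
follows. Let $H(i,0)=\emptyset$. For $r\ge1$, the set $H(i,r)$ consists of
$H(i,r-1)$, the entry $(i,r)$, and, if that entry adopts $s(k,r')$, also
$H(k,r')$.

\begin{lemma}\label{lem:pedigree}
Let $s(i,r)$ be a search state for log $k$, or a state of $J$, in which case
put $k=0$. Then $k<i$, and there are numbers $r_u\ge0$, for $k<u<i$, such
that
\begin{itemize}
\item[(a)] $H(i,r)$ consists of the first $r$ entries of $i$ and the first
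$r_u$ entries of each such $u$;
\item[(b)] the actions of these entries can be partitioned into one complete
search of each such log $u$, which adopts $s(u,r_u)$, and one search of log
$k$ (a trace of $J$, if $k=0$) that leads to $s(i,r)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $i$, and for fixed $i$ on $r$. If $r=0$, then $k=i-1$
and there is nothing to prove. If entry $(i,r)$ is not a miss, its action
simply extends the last search or trace in (b). If it is a miss, it
completes the search of some log $k'$ and adopts a state $s(k',r')$; put
$r_{k'}=r'$. The entries of $H(i,r-1)\cup\{(i,r)\}$ belong to runners above
$k'$, and they form complete searches of the logs $k',\dots,i-1$. The
entries of $H(k',r')$ belong to runners at most $k'$, and by the inductive
hypothesis for $s(k',r')$ they supply exactly the remaining parts of (a) and
(b).
\end{proof}

\begin{theorem}\label{thm:log}
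Every instance of Protocol $\PL$
\begin{itemize}
\item[(a)] executes its job faithfully, and
\item[(b)] makes at most $66hm$ early calls.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is the case $k=0$ of Lemma~\ref{lem:pedigree}.

For part (b), stop the execution just after the last early call begins, and
let $A$ be the set of members then alive. Thus $|A|\ge\delta m$. Let
$\ell_u$ be the number of entries that member $u$ has begun, and let
$E=\sum_u\ell_u$. All entries of $u$ except possibly the last are complete.
It suffices to show that $E\le33m$.

Imagine an extra runner $m+1$ that now starts in state $s(m+1,0)$ and writes
nothing. Its reads are answered by exactly the members of $A$, from the
records they now hold. Each of its searches ends, because there are finitely
many records and, by Lemma~\ref{lem:table}, every log has infinitely many
pages that meet $A$. Each miss moves it to a lower log or to a state of $J$,
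so it eventually reaches a state of $J$. Apply Lemma~\ref{lem:pedigree} to
that state. We get a number $r_u$ and a complete search of log $u$ for every
$u=1,\dots,m$. Let $v_u$ be the number of gaps in this search, let $y_u$ be
the page on which it misses, and let $V=\sum_uv_u$.

Consider the search of log $u$. Its hits are on pages numbered at most
$\ell_u$, and any two of them are at least two pages apart. So it consists
of at most $(\ell_u+1)/2+v_u+1$ reads. A trace of $J$ has at most $3m$
calls. Counting the pedigree once by part (a) of Lemma~\ref{lem:pedigree}
and once by part (b) gives
\begin{equation}\label{eq:pedigree}
\sum_u r_u\;\le\;3m+\sum_u\Bigl(\frac{\ell_u+1}{2}+v_u+1\Bigr)
\;=\;\frac{9m}{2}+\frac E2+V .
\end{equation}

At the miss, some member of $P(u,y_u)$ answered without having record
$(u,y_u)$. This read was made by a runner above $u$, hence after $u$ had
taken its last step. Had $u$ completed entry $y_u$, every member of that
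page still alive would have held the record. Hence $\ell_u\le y_u$. Between
the last hit and the miss there are only gaps, so
\begin{equation}\label{eq:tail}
\ell_u\;\le\;y_u\;\le\;r_u+v_u+2\;\le\;\ell_u+v_u+2 .
\end{equation}
Summing $\ell_u\le r_u+v_u+2$ and using (\ref{eq:pedigree}), we get
$E\le 13m/2+E/2+2V$, that is,
\[
E\le13m+4V .
\]

All members of a page on which a gap occurs have crashed, so the page is
disjoint from $A$. The gaps in the search of log $u$ are on distinct pages
below $y_u$. By Lemma~\ref{lem:table} and (\ref{eq:tail}),
\[
V\;\le\;m+\frac{E+V+2m}{10}\;\le\;m+\frac{15m+5V}{10}.
\]
Thus $V\le5m$ and $E\le33m$.
\end{proof}

\section{A Protocol for Any Number of Crashes}\label{sec:any}

When nearly all of the group has crashed, most pages are useless, and
Theorem~\ref{thm:log} says nothing about the calls that $\PL$ then makes. We
would like to replace the group by the list of its survivors. But compiling
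that list takes $m$ calls, and this is a job that needs protection against
crashes as much as the original one does.

Protocol $\PS$ therefore builds the list gradually. The survivors found so
far form a \emph{committee}, which serves as the group for the job of
finding some more. A committee of size $c$ that keeps a $\delta$ fraction of
its members pays at most $ac$ for this job, where $a$ comes from
Theorem~\ref{thm:log} and does not depend on the recursion. The larger
recursive price $bc$ can be charged to crashes of committee members. Once
fewer than $\delta m$ processes are alive, only $\delta m$ crashes remain,
so this price is paid for only $O(\delta m)$ members. That is why the
recursion costs a constant factor in all, rather than a constant factor per
level.

\subsection{Description of the Algorithm}

We define Protocols $\PR$ and $\PS$ together, by recursion on the size $m$
of the group.

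\paragraph{Protocol $\PR(G,J)$.}
If $m\le64$, this is just $\PL(G,J)$. Otherwise each runner executes
$\PL(G,J)$ and $\PS(G,J)$ side by side, making one call of each in turn and
starting with $\PL$. As soon as either returns a value, the runner abandons
the other and returns that value.

\paragraph{Votes.}
A \emph{vote among} a set $C$ is the following piece of a job. The job
enters the vote with a value $v$, its \emph{proposal}, and calls the members
of $C$ in increasing order with its current value of $v$. A member keeps the
first value it ever receives in this vote, and always replies with that
value. After each answered call the job replaces $v$ by the reply. The last
value of $v$ is the \emph{result}.

\paragraph{Protocol $\PS(G,J)$.}
Here $m>64$. The protocol proceeds in \emph{phases}. A phase is specified by
a \emph{descriptor} $D=(j,p,C,e,\sigma)$, in which $j$ is the
\emph{founder}, $p$ is the phase number, $C\subseteq G$ is the committee,
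$e$ is the highest member of $G$ examined so far, and $\sigma$ is a state of
$J$. The phase is an instance of $\PR(C,F(D))$, where $F(D)$ is the job in
Figure~\ref{fig:F}. This instance, and the requests that $F(D)$ makes for
its own purposes, are named by $D$ together with the name of the enclosing
instance. The calls of $J$ are passed on unchanged.

\begin{figure}[htb]
\begin{tabbing}
XXX\=XX\=XX\=\kill
1.\>call the members of $C$ in increasing order, asking each to
    \emph{enroll} in $D$;\quad\{roll call\}\\
2.\>$C':=$ the set of those who answered;\quad $e':=e$;\quad
    $\sigma':=\sigma$;\\
3.\>{\bf if} $e=m$ {\bf then}\quad\{a \emph{working} phase\}\\
4.\>\>run $J$ from $\sigma$ for $|C|$ calls, or until it ends;\quad
    $\sigma':=$ the state reached;\\
5.\>{\bf else if} $|C|<\delta m$ {\bf then}\quad\{a \emph{recruiting}
    phase\}\\
6.\>\>$e':=\min(e+|C|,m)$;\quad call $e+1,\dots,e'$, and add those who
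    answer to $C'$;\\
7.\>hold a vote among $C$ with proposal $(j,p+1,C',e',\sigma')$, and output
    its result
\end{tabbing}
\caption{The job $F(D)$, for $D=(j,p,C,e,\sigma)$.}\label{fig:F}
\end{figure}

To enroll in a descriptor is simply to store it. When runner $i$ starts
$\PS$, it takes, among the descriptors of this instance in which it is
enrolled, one with the lexicographically largest pair $(j,p)$. If there is
none, it takes $(i,0,\{i\},i,\sigma_0)$, where $\sigma_0$ is the initial
state of $J$. It then repeatedly runs the phase specified by its descriptor
and replaces the descriptor by the output. When the last component of its
descriptor is a final state of $J$, it returns that state.

The job $F(D)$ has length at most $3|C|$. A committee starts with one member
and grows, by at most a factor of two, only when it has fewer than
$\delta m$ members. So every committee has fewer than $2\delta m<m$ members,
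and the recursion is well founded. Every runner of an instance of $\PR$
begins with a call of $\PL$, so only finitely many local steps separate one
call from the next.

\subsection{Analysis and Proof of Correctness}

\begin{lemma}\label{lem:vote}
Suppose that a job containing a vote among $C$ is executed faithfully. Then
every result of the vote is the proposal of some trace that entered the vote
earlier. If two traces have completed the vote at a moment when some member
of $C$ is alive, their results are equal.
\end{lemma}

\begin{proof}
The first statement holds because a vote only copies values. For the second,
let $q$ be the live member, and consider the execution up to that moment.
Every completed call to $q$ was answered, always with the same value $v^*$.
A request to a member above $q$ extends a trace that has already called $q$.
By induction on time, every trace that has called $q$ holds $v^*$, and every
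member above $q$ that holds a value holds $v^*$. So both results are $v^*$.
\end{proof}

We shall prove by induction on $m$ that every instance of $\PR$ executes its
job faithfully, makes at most $am$ early calls, and makes at most $bm$ calls
in all. In the next three lemmas we fix an instance of $\PS$ with a group of
size $m>64$, and we assume these three properties for all smaller groups.

The phases with founder $j$ form the \emph{chain} of $j$. A phase is
\emph{opened} when its first call begins, and we consider only chains in
which some phase is opened.

\begin{lemma}\label{lem:chain}
The instance executes $J$ faithfully. In the chain of $j$, all runners that
obtain a descriptor with phase number $p$ obtain the same one,
$D_p=(j,p,C_p,e_p,\sigma_p)$, and they all belong to $C_p$. The phases are
opened in order. Moreover,
\begin{itemize}
\item[(a)] $C_p\subseteq[j,e_p]$, and every process in
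$[j,e_p]\setminus C_p$ crashed before any runner obtained $D_p$;
\item[(b)] $C_{p+1}\subseteq C_p\cup(e_p,e_{p+1}]$ and
$|C_{p+1}|\le2|C_p|$, and every member of $C_{p+1}$ was alive when phase $p$
was opened;
\item[(c)] when a runner first obtains $D_{p+1}$, every live member of $C_p$
is enrolled in $D_p$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $p$. Only $j$ obtains $D_0$, and (a) is clear for it.
Suppose that $D_p$ is unique and that its runners belong to $C_p$. A
runner's phase number only increases, so it starts phase $p$ at most once.
Thus phase $p$ is an instance of $\PR$ with a smaller group, and it executes
$F(D_p)$ faithfully.

A descriptor with number $p+1$ is obtained either by returning from phase
$p$ or through enrollment by a runner that already has it. So it originates
in a return from phase $p$. Of two runners that return, the later is a live
member of $C_p$ when it does so. By Lemma~\ref{lem:vote} they return the
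same descriptor $D_{p+1}$, and this is the proposal of a trace that executed
lines 1--6 between the opening of phase $p$ and the first return. That trace
called everyone in $C_p\cup(e_p,e_{p+1}]$, and $C_{p+1}$ consists of those
who answered. This gives (b), (c), and (a) for $p+1$. A runner that returns
from phase $p$ is alive and lies in $[j,e_{p+1}]$, so it belongs to
$C_{p+1}$ by (a). So does any process enrolled in $D_{p+1}$.

Finally, the same induction shows that $\sigma_p$ is reached by a trace of
$J$ before phase $p$ is opened. The calls of line 4 in any trace of $F(D_p)$
extend that trace of $J$. Hence $J$ is executed faithfully.
\end{proof}

A runner that is not up to date may go back to an earlier phase. The next
lemma limits how far. If $z$ is the last phase opened in the chain of $j$,
define the \emph{core} of the chain to be the interval $[j,e_{z-1}]$, where
$e_{-1}=j$.

\begin{lemma}\label{lem:order}
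\leavevmode
\begin{itemize}
\item[(a)] No call of phase $p$ of a chain begins after phase $p+2$ of that
chain is opened.
\item[(b)] If $j<j'$ are founders, no call of the chain of $j$ begins after
$j'$ becomes active.
\item[(c)] The cores of different chains are disjoint.
\end{itemize}
\end{lemma}

\begin{proof}
For part (a), the runner that opens phase $p+2$ never goes back, and earlier
runners have crashed. Suppose that a later runner $q$ takes part in phase
$p$. Then $q\in C_p$, and $q$ was alive when phase $p+2$ was opened. By
Lemma~\ref{lem:chain}(a) it belongs to $C_{p+1}$, and by
Lemma~\ref{lem:chain}(c) it was enrolled in $D_{p+1}$ before it became
active. So it starts with a descriptor beyond $D_p$, a contradiction.

For part (b), note that $j'$ runs only its own chain. Suppose that some
runner above $j'$ takes part in the chain of $j$, and let $q$ be the first.
It started from a descriptor $D_p$ of that chain in which it had been
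enrolled. By the choice of $q$, the enrolling request was sent by a runner
below $j'$, and thus before $j'$ became active. Since $j<j'<q\le e_p$ and
$j'$ was then alive, Lemma~\ref{lem:chain}(a) gives $j'\in C_p$. The roll
call is in increasing order, so the request to $q$ extends a trace in which
$j'$ had already been called and had answered. Hence $j'$ was enrolled
before it became active, and it would not have founded a chain.

For part (c), let $j<j'$ be founders and let $z$ be the last phase opened in
the chain of $j$. We must show that $j'>e_{z-1}$. This is clear if $z=0$.
Otherwise, by part (b), $D_z$ was obtained before $j'$ became active. If
$j'\le e_{z-1}$, then parts (a) and (c) of Lemma~\ref{lem:chain} show that
$j'$ was by then enrolled in $D_{z-1}$, which is again impossible.
\end{proof}

\begin{lemma}\label{lem:late}
The instance of $\PS$ makes at most $5am+16\delta bm$ late calls.
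\end{lemma}

\begin{proof}
Let $\tau$ be the moment just before its first late call begins, and let $A$
be the set of members of $G$ then alive. Thus $|A|<\delta m$. We bound the
number of calls after $\tau$. Write $c_p=|C_p|$, and call this the
\emph{size} of phase $p$. Any phase makes at most $bc_p$ calls.

Suppose that some phase was opened before $\tau$, and let the most recent
one be phase $p_0$ of its chain. By Lemma~\ref{lem:order}, no call after
$\tau$ belongs to an earlier chain or to a phase of this chain below
$p_0-1$. The phases $p_0-1,\dots,p_0+2$ of this chain each have size less
than $2\delta m$, so together they make at most $8\delta bm$ calls. Call the
phases after these, and all phases of later chains, \emph{regular}. If no
phase was opened before $\tau$, call all phases regular. By
Lemma~\ref{lem:chain}(b), a regular phase $p$ has $C_p\subseteq A$, and also
$C_{p-1}\subseteq A$ if $p\ge1$.

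Consider a chain whose last opened phase is $z$, and let $k$ be the number
of members of $A$ in its core. By Lemma~\ref{lem:order}(c), the values of
$k$ for all chains sum to less than $\delta m$. The committee of a regular
phase $p<z$ lies in the core and in $A$, so $c_p\le k$. We divide the
regular phases into three kinds.

\emph{Phases with $p\ge z-2$.} If phase $z$ is regular, then either $z=0$
and $c_z=1=k$, or $c_z\le2c_{z-1}\le2k$. So the phases of this kind in the
chain have total size at most $4k$.

\emph{Phases with $p\le z-3$ and $|C_p\cap C_{p+3}|<\delta c_p$.} By
Lemma~\ref{lem:chain}(b), a process that leaves the committee of a chain
never rejoins it. So each process lies in $C_p\setminus C_{p+3}$ for at most
three values of $p$. For a phase of this kind, $C_p\setminus C_{p+3}$
consists of more than $(1-\delta)c_p$ of the $k$ members of $A$ in the core.
Hence these phases have total size at most $3k/(1-\delta)\le4k$.

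Summing over the chains, the phases of these two kinds make at most
$8\delta bm$ calls.

\emph{Phases with $p\le z-3$ and $|C_p\cap C_{p+3}|\ge\delta c_p$.} The
members of $C_{p+3}$ were alive when phase $p+2$ was opened, and by
Lemma~\ref{lem:order}(a) every call of phase $p$ began before then. So every
call of phase $p$ is early \emph{with respect to its own group} $C_p$, and
the phase makes at most $ac_p$ calls. It remains to show that these phases
have total size at most $5m$ over all chains.

Since $c_p\le k<\delta m$, each of them is a recruiting or a working phase.
Also $(e_p,e_{p+1}]$ and $e_{p+1}$ lie in the core. If $e_{p+1}<m$, then
$c_p=e_{p+1}-e_p$. The intervals $(e_p,e_{p+1}]$ are disjoint, both within a
chain and between chains, so these phases have total size at most $m$. If
$e_{p+1}=m$, the core contains $m$, and this is true of at most one chain.
That chain has at most one recruiting phase with $e_{p+1}=m$, and its size
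is at most $m$. Each of the working phases in question advances $J$ by
exactly $c_p$ calls, since phase $p+1$ was opened and so $\sigma_{p+1}$ is
not final. Their total size is therefore at most the length of $J$, which is
at most $3m$.
\end{proof}

\begin{theorem}\label{thm:relay}
In every instance of Protocol $\PR$ with a group of size $m$ and a job of
length at most $3m$,
\begin{itemize}
\item[(a)] the job is executed faithfully;
\item[(b)] at most $am$ early calls are made;
\item[(c)] at most $bm$ calls are made by all the runners together;
\item[(d)] a correct runner that keeps running the instance eventually
returns.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (a)--(c) by induction on $m$. If $m\le64$, then $\delta m\le1$. The
caller is a live member of the group, so every call is early, and
Theorem~\ref{thm:log} gives all three statements.

Let $m>64$. Part (a) follows from Theorem~\ref{thm:log}(a) and
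Lemma~\ref{lem:chain}. Each early call of $\PS$ directly follows an early
call of $\PL$ by the same runner. So there are at most $2\cdot66hm=am$ early
calls, which is part (b). Each late call of $\PL$ is either the first late
call of its runner or directly follows a late call of $\PS$ by that runner.
By Lemma~\ref{lem:late}, the total number of calls is at most
\[
am+m+2(5am+16\delta bm)=(11a+1)m+\frac{bm}2=bm .
\]

Part (d) follows from part (c), since every call made by a correct process
ends.
\end{proof}

\section{An Algorithm with Effort $O(n+t)$}\label{sec:work}

We now return to the $n$ units of work. Treating them directly as a job
would waste a constant factor, since Protocol $\PR$ repeats calls even when
nothing fails. To avoid this, we let the callees do the work. A callee
remembers what it has done, so a repeated call costs messages but no work.

\subsection{Description of the Algorithm}

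Fix an integer $B\ge1$, and divide the work into $K=\lceil n/B\rceil$
\emph{chunks} of at most $B$ units each. Protocol $\PW$ runs a single chain
of phases, whose first committee consists of all the processes. A descriptor
is now a triple $D=(p,C,x)$, where $x\le K+1$ is the next chunk to be
performed. Everyone knows $D_0=(0,\{0,\dots,t-1\},1)$. The phase specified
by $D$ is an instance of $\PR$ with group $C$ and the job in
Figure~\ref{fig:W}, which has length $2|C|$.

\begin{figure}[htb]
\begin{tabbing}
XXX\=XX\=XX\=\kill
The job for $D=(p,C,x)$\\
1.\>$C':=\emptyset$;\quad $x':=x$;\\
2.\>{\bf for} $q\in C$, in increasing order, {\bf do}\\
3.\>\>call $q$ with the request $(D,x')$;\\
4.\>\>{\bf if} $q$ replies $y$ {\bf then} add $q$ to $C'$ and set
      $x':=\max(x',\min(y+1,K+1))$;\\
5.\>hold a vote among $C$ with proposal $(p+1,C',x')$, and output its
    result\\[1ex]
Process $q$, on handling a request $(D,x')$\\
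1.\>{\bf if} $q$ is not yet enrolled in $D$ {\bf then}\\
2.\>\>enroll in $D$;\quad $y_D:=x'$;\\
3.\>\>{\bf if} $y_D\le K$ {\bf then} perform chunk $y_D$;\\
4.\>reply $y_D$
\end{tabbing}
\caption{Protocol $\PW$; one phase.}\label{fig:W}
\end{figure}

When a process becomes active, it takes the descriptor with the highest
phase number in which it is enrolled, or $D_0$ if there is none. It then
runs one phase after another. A phase whose descriptor has $x=K+1$ is
\emph{final}. The active process stops making calls when it returns from a
final phase. Any process finishes when it enrolls in the descriptor of a
final phase. A finished process continues to follow the protocol; we discuss
halting below.

\subsection{Analysis and Proof of Correctness}

The induction in the proof of Lemma~\ref{lem:chain} applies to this chain,
with Theorem~\ref{thm:relay}(a) supplying faithfulness. There is a unique
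descriptor $D_p=(p,C_p,x_p)$ for each phase. The descriptor $D_{p+1}$ is the
proposal of a trace $T_p$ that completed lines 1--4 before anyone obtained
$D_{p+1}$. Every process outside $C_p$ crashed before anyone obtained $D_p$,
so all runners of phase $p$ belong to $C_p$.

Say that $q$ \emph{takes} chunk $y\le K$ in phase $p$ if it sets
$y_{D_p}=y$. A process takes at most one chunk in each phase.

\begin{lemma}\label{lem:takes}
Suppose that $q$ takes chunk $y$ in phase $p$, that $q'$ takes the same
chunk in phase $p'$, and that $(p,q)<(p',q')$ lexicographically. Then $q$
crashes, and it does so before phase $p+1$ is opened, if that ever happens.
\end{lemma}

\begin{proof}
If $p'>p$, then $x_{p+1}\le x_{p'}\le y$. An answer from $q$ in $T_p$ would
have made $x_{p+1}>y$. So the call to $q$ in $T_p$ was unanswered, and the
claim follows.

If $p'=p$, then $q'>q$. The request that made $q'$ take chunk $y$ extends a
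trace that had already called $q$. An answer from $q$ would have made
$x'>y$, so $q$ crashed before this request was sent. If phase $p+1$ is
opened, then before that the call to $q'$ in $T_p$ has ended. At its end,
$q'$ had either enrolled in $D_p$ or crashed. In either case it had already
taken chunk $y$, so $q$ had already crashed.
\end{proof}

\begin{theorem}\label{thm:work}
In an asynchronous system with a perfect failure detector, in every
execution of Protocol $\PW$ with $f<t$ crashes,
\begin{itemize}
\item[(a)] every correct process finishes, and no process finishes before
all the work has been performed;
\item[(b)] at most $n+fB$ units of work are performed;
\item[(c)] at most $2b(\lceil n/B\rceil+3t)$ messages are sent;
\item[(d)] all correct processes finish within $O(n+t+fB)$ time units.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with part (b). For each chunk, consider the pairs $(p,q)$ such that
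$q$ takes it in phase $p$, and charge each pair except the lexicographically
last to its process $q$. By Lemma~\ref{lem:takes}, a process charged for
phase $p$ crashes and takes nothing in a later phase. So there are at most
$f$ charges. Thus chunks are taken at most $K+f$ times, and at most $n+fB$
units are performed.

For part (c), suppose that $p\ge1$ and $x_p\le K$. Every member of $C_p$
answered in $T_{p-1}$ with a value less than $x_p$, so it took a chunk in
phase $p-1$. The committees of all such phases therefore have total size at
most $K+f$. The only other phases are phase $0$ and one final phase. By
Theorem~\ref{thm:relay}(c), at most $b(K+f+2t)\le b(K+3t)$ calls are made.

For part (a), an induction on time shows that whenever a trace holds the
value $x'$, all chunks below $x'$ have been completed. Indeed, a reply $y$
is a value previously held by some trace, and if $y\le K$ it is sent only
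after chunk $y$ is completed. So nobody finishes too soon. The
lowest-numbered correct process eventually becomes active. It makes finitely
many calls, each of which ends, so it returns from the final phase. By then
some trace has completed lines 1--4 of that phase, and so every correct
process has enrolled in its descriptor.

For part (d), a call lasts at most three time units, plus the time during
the call that the callee spends on work. Calls do not overlap, so by (b) and
(c) they last $O(n+t+fB)$ time units in all. Until the lowest-numbered
correct process stops, the only other delays are waits for the next process
to become active, and these last at most one time unit per crash.
\end{proof}

We remark that in \cite{DHW} the detector also reports processes that have
terminated. With such a detector a process may halt as soon as it finishes.
To see this, regard halting as a crash. The bound of $b(K+3t)$ calls is
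unaffected. The bound on work is also unaffected, since nobody halts before
the final phase is opened, and by Lemma~\ref{lem:takes} every charged
process has crashed by then. By induction on process numbers, every correct
process finishes, if necessary by becoming active.

This halting version also runs in a synchronous system without a detector,
with the same work and messages, although more slowly. Give up on a call
after $B+3$ rounds, and let process $j$ become active after
$j(B+3)(b(K+3t)+1)$ rounds. By induction on $j$ and the bound on calls, all
lower-numbered processes have then crashed or halted and no request is
pending. So every timeout is a correct notice.

\subsection{Optimality of the Tradeoff}

The following bounds apply to every deterministic protocol that solves the
problem in our model for any number of crashes less than $t$. The case $B=1$
of part (b) is the observation of \cite{DHW} that each crash can waste a
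unit of work.

\begin{lemma}\label{lem:lower}
Let $W$ and $M$ denote the work and the number of messages in an execution.
\begin{itemize}
\item[(a)] Every execution without crashes has $M\ge t-W/n$.
\item[(b)] For all integers $1\le f<t$ and $B\ge1$, some execution with at
most $f$ crashes has $W\ge n+fB$ or $M\ge n/B-t$. For $B=1$, some such
execution has $W\ge n+f$.
\end{itemize}
\end{lemma}

\begin{proof}
For part (a), consider a process that finishes before receiving any message.
It behaves in the same way if all the others crash at the start and the
notices are delayed. So it has performed all $n$ units itself. There are at
most $W/n$ such processes, and each of the others receives a message.

For part (b), use any fair schedule. As long as fewer than $f$ processes
have crashed, crash a process as soon as it has performed $B$ units since it
last sent a message (or since the start). Say that $v\le f$ processes crash.
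Now delete the steps that each victim took after its last send, or all its
steps if it sent nothing. The result is a legal execution that looks the
same to every correct process, so all $n$ units are performed in it. Hence
the original execution has $W\ge n+vB$, and we are done if $v=f$.

If $v<f$, the sends divide the work of the processes into at most $M+t$
stretches of at most $B$ units each. So $n\le B(M+t)$. When $B=1$ this case
cannot occur, since the deletion would leave no work at all.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $t\ge4$ and $1\le f<t$, and take worst cases over the executions with at
most $f$ crashes.
\begin{itemize}
\item[(a)] The least worst-case work of any protocol is exactly $n+f$.
\item[(b)] If $f\le w\le nt/2$, the least worst-case number of messages of a
protocol with worst-case work at most $n+w$ is $\Theta(t+nf/w)$.
\item[(c)] If $0<\mu\le n$, the least worst-case value of $W+\mu M$ is
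$n+\Theta(f+\mu t+\sqrt{\mu nf})$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:work} with $B=1$,
$B=\lfloor w/f\rfloor$, and $B=\lceil\sqrt{\mu n/f}\,\rceil$, respectively.
The lower bound in (a) is part of Lemma~\ref{lem:lower}(b).

For (b), Lemma~\ref{lem:lower}(a) gives an execution with
$M\ge t/2-1\ge t/4$. Lemma~\ref{lem:lower}(b), with
$B=\lfloor w/f\rfloor+1\le2w/f$, gives one with $M\ge nf/(2w)-t$. Together
these give the claim.

For (c), let $X$ be the worst-case value of $W-n+\mu M$. By part (a),
$X\ge f$. By Lemma~\ref{lem:lower}(a) and $\mu\le n$, we have
$X\ge\mu(t-1)$. If $\mu n<f$, then $\sqrt{\mu nf}<f\le X$. Otherwise
Lemma~\ref{lem:lower}(b), with
$B=\lceil\sqrt{\mu n/f}\,\rceil\le2\sqrt{\mu n/f}$, gives
$X\ge\frac12\sqrt{\mu nf}-\mu t$. The claim follows.
\end{proof}

\section{Application to Agreement}\label{sec:agree}

Suppose that each process has an input, and consider the following job of
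length $3t$. First it calls every process and forms the vector of their
inputs, with $\bot$ for each process that does not answer. Then it holds a
vote among all the processes, with this vector as its proposal. Finally it
calls every process to announce the result. Each process that becomes active
runs one common instance of $\PR$ with this job, the group being the set of
all processes. A process decides on the first vector announced to it.

\begin{theorem}\label{thm:agree}
In an asynchronous system of $t$ processes with a perfect failure detector,
in every execution of this protocol with fewer than $t$ crashes,
\begin{itemize}
\item[(a)] all processes that decide, including those that later crash,
decide on the same vector;
\item[(b)] entry $q$ of this vector is the input of $q$, or else it is
$\bot$ and $q$ has crashed;
\item[(c)] every correct process decides, within $O(t)$ time units;
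\item[(d)] at most $2bt$ messages are sent.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:relay}(a), an announced vector is the result of a trace
that has completed the vote. When the later of two decisions is made, both
traces have completed it and the deciding process is alive. So (a) follows
from Lemma~\ref{lem:vote}. By the same lemma the vector is the proposal of
some trace, which gives (b). Part (d) is Theorem~\ref{thm:relay}(c). The
lowest-numbered correct process eventually becomes active and returns, and
by then some trace has announced the result to every correct process. The
time is bounded as in Theorem~\ref{thm:work}(d).
\end{proof}

The usual problems are solved from the vector with no further communication.
For Byzantine agreement with crash faults, decide on the general's entry, or
on a default value if that entry is $\bot$. For uniform consensus, decide on
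the first entry other than $\bot$. For nonblocking atomic commitment, commit
if and only if every entry is ``yes.''

The linear bound for consensus is optimal. A process that decides before
receiving a message or a notice must decide on its own input, since all the
inputs might be the same. So in an execution without crashes in which the
inputs $0$ and $1$ are split as evenly as possible, at least
$\lfloor t/2\rfloor$ processes receive a message.

\section{Conclusions}

We have determined, up to constant factors, the tradeoff between wasted work
and messages in an asynchronous system with a perfect failure detector, for
waste up to $nt/2$. In particular, $O(t)$ messages suffice both for
performing $O(n+t)$ work and for reaching agreement, whatever the number of
crashes. These savings do not require synchrony, nor do they require that
the best informed process take over. A fixed order of succession is enough,
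provided that each process can catch up with its predecessor faster than the
predecessor advanced.

Several questions remain. It would be good to have an explicit construction
of the tables of Lemma~\ref{lem:table}. We do not know whether a linear
number of messages suffices when each is limited to $O(\log(n+t))$ bits, so
that it cannot describe a committee. Our protocols take linear time even
when nothing fails, and we do not know how far this can be reduced in the
asynchronous model without sending more messages. Finally, our analysis
relies on the detector never being wrong. It would be interesting to
determine how the effort must grow with the number of false suspicions.

\end{document}
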